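\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\DLPA}{\textsf{DL-PA}\xspace}
\newcommand{\DCLPC}{\textsf{DCL-PC}\xspace}
\newcommand{\PDL}{\textsf{PDL}\xspace}
\newcommand{\CDL}[1]{\ensuremath{\textsf{DL-PA}^{\parallel,!}(#1)}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\rep}{\mathord{!}}
\newcommand{\transfer}[3]{#1\leadsto_{#2}#3}
\newcommand{\MOD}{\mathit{MOD}}
\newcommand{\EDGE}{\mathit{EDGE}}
\newcommand{\BAD}{\mathit{BAD}}
\newcommand{\val}{\mathit{val}}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\pout}{\mathsf{out}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{\DLPA with unbounded fork and join:\\ model checking and satisfiability are still in PSPACE}
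\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking and satisfiability for Dynamic Logic of Propositional Assignments (\DLPA) are known to be in PSPACE. We prove that this remains so when programs may be interleaved and replicated, where replication forks and joins an unbounded number of threads and may be nested at will. In fact nondeterministic space linear in the number of symbols of the formula is enough, and this is optimal. Unreplicated code may use arbitrary atomic instructions. Replicated code may use tests, assignments, and any fixed finite set of instructions $R$ that are \emph{repeatable}, meaning that $R\subseteq R^j$ for some $j\geq 2$. In this setting the condition is exact for deterministic instructions: any one that is not repeatable makes both problems undecidable. The logic of delegation \DCLPC stays in PSPACE with interleaving, but becomes undecidable, with two agents, when replication is added too.
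\end{abstract}

\section{Introduction}

Balbiani, Herzig, Schwarzentruber and Troquard~\cite{BHST} proved that model checking and satisfiability are in PSPACE for \DLPA~\cite{HLMT,BHT}, the version of \PDL whose atomic programs set a variable to true or to false. They deduced the same bound for the logic \DCLPC of propositional control and delegation~\cite{HWW}. For a \DLPA formula with $n$ symbols and $k$ variables, their analysis gives space $O(nk^2)$.

The PSPACE bound has since been carried over to richer programs. Charrier and Schwarzentruber~\cite{CS} allow intersection and converse. Herzig, Maris and Vianey~\cite{HMV} add a parallel composition designed for planning, and Boudou, Herzig and Troquard~\cite{BoHT} add one based on resource separation. In these logics the text of a program bounds the number of its parallel components.

\medskip

Here we remove that bound. We add the interleaving $\alpha\parallel\beta$ and the replication $\rep\alpha$. The latter runs any finite number of interleaved copies of $\alpha$ on the shared variables, and ends when all of them have ended. Both operators may be freely nested with each other, with the Kleene star and with tests, so that a program has in general infinitely many control states. We also add atomic instructions, that is, relations on tuples of bits that are executed in one step. Our results are the following.
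\begin{itemize}
\item If the instructions used in replicated code come from a fixed finite set of repeatable ones, then model checking and satisfiability are in nondeterministic space $O(n)$, and so are PSPACE-complete (Theorem~\ref{thm:main}). The theorem of~\cite{BHST} is a special case.
\item Already for \DLPA, nondeterministic space $o(n)$ is not enough. For that logic, deterministic space $O(nk)$ is enough (Proposition~\ref{prop:plain}).
\item If replicated code may use one deterministic instruction that is not repeatable, unreplicated code being unrestricted as before, then both problems are undecidable (Theorem~\ref{thm:undec}). So every finite set of deterministic instructions is classified (Corollary~\ref{cor:dich}).
\item Both problems are in PSPACE for \DCLPC with interleaving. They are undecidable for \DCLPC with interleaving, replication and two agents (Corollaries~\ref{cor:dcl} and~\ref{cor:dclundec}).
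\end{itemize}

\section{Two concurrent dynamic logics}

\subsection{\DLPA with interleaving and replication}

\paragraph{Syntax}
An \emph{instruction} of arity $r$ is a binary relation $R$ on $\{0,1\}^r$, written as the list of its pairs. It is \emph{deterministic} if it is a partial function. Actions $a$, programs $\alpha$ and formulas $\phi$ over a countable set $PV$ of variables are given by
\[
\begin{array}{lcl}
a &::=& +p \ \mid\ -p \ \mid\ \phi? \ \mid\ p:=\phi \ \mid\ R(\bar p)\\
\alpha &::=& a \ \mid\ (\alpha;\alpha) \ \mid\ (\alpha\cup\alpha) \ \mid\ \alpha^\star \ \mid\ (\alpha\parallel\alpha) \ \mid\ \rep\alpha\\
\phi &::=& p \ \mid\ \bot \ \mid\ [\alpha]\phi
\end{array}
\]
where $p\in PV$ and $\bar p$ is a tuple of distinct variables whose length is the arity of $R$. We write $\phi\to\psi$ for $[\phi?]\psi$ and derive $\neg$, $\top$, $\vee$, $\wedge$ and $\langle\alpha\rangle$ from it. The \emph{length} of a formula is its number of symbols. Each occurrence of a variable, and each bit in the list of an instruction, counts as one symbol.

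We view a program $\alpha$ as a tree with $|\alpha|$ nodes whose leaves are actions. The formulas inside these actions are not part of the tree. A leaf is \emph{replicated} if it lies below a node $\rep\beta$ of its tree. Let $I$ be a set of instructions. The logic \CDL{I} consists of the formulas in which every replicated leaf of the form $R(\bar p)$ has $R\in I$. Nothing else is restricted. In particular \CDL{\emptyset} contains \DLPA together with all uses of $\parallel$, $\rep$ and $:=$.

\paragraph{Semantics}
Valuations $U,V$ are subsets of $PV$. Each action denotes a relation between valuations:
\begin{itemize}
\item $\sem{+p}$ and $\sem{-p}$ send $U$ to $U\cup\{p\}$ and to $U\setminus\{p\}$, respectively;
\item $\sem{\phi?}=\{(U,U):U\in\sem{\phi}\}$;
\item $\sem{p:=\phi}$ sends $U$ to $U\cup\{p\}$ if $U\in\sem{\phi}$, and to $U\setminus\{p\}$ otherwise;
\item $(U,V)\in\sem{R(\bar p)}$ iff $U$ and $V$ agree outside $\bar p$ and the values of $\bar p$ in $U$ and in $V$ form a pair of $R$.
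\end{itemize}
For a word $w$ of actions, $\sem{w}$ is the composition of the relations of its letters. It is the identity if $w$ is empty.

Let $\Sigma_\alpha$ be the set of leaves of $\alpha$. \emph{Different leaves count as different letters}, even when they carry the same action. The language $L(\alpha)\subseteq\Sigma_\alpha^*$ is defined as for regular expressions, with two more clauses. The language $L(\alpha\parallel\beta)$ consists of all interleavings of a word of $L(\alpha)$ with a word of $L(\beta)$. The language $L(\rep\alpha)$ consists of all interleavings of $t$ words of $L(\alpha)$, for all $t\geq0$. Finally,
\begin{align*}
\sem{\alpha}&=\textstyle\bigcup_{w\in L(\alpha)}\sem{w},\qquad
\sem{p}=\{U:p\in U\},\qquad \sem{\bot}=\emptyset,\\
\sem{[\alpha]\phi}&=\{U: V\in\sem{\phi}\text{ whenever }(U,V)\in\sem{\alpha}\}.
\end{align*}
On \DLPA formulas this is the usual semantics. The two new operators are the shuffle and the iterated shuffle of flow expressions~\cite{Shaw}. For \PDL with interleaving, see~\cite{MS}.

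\paragraph{Repeatable instructions}
We write $R^j$ for the $j$-fold composition of $R$. An instruction $R$ is \emph{repeatable} if $R\subseteq R^j$ for some $j\geq2$. Examples are the simultaneous assignment of constants, the exchange of two variables, and the increment of an $r$-bit register modulo $2^r$. The test-and-set instruction $\{(0,1)\}$ is not repeatable.

\subsection{\DCLPC with interleaving and replication}

A model of \DCLPC~\cite{HWW} is a valuation together with a map that gives each variable to one of finitely many agents, who is said to control it. The actions are tests and transfers. The transfer $\transfer{i}{p}{j}$ can be executed when $i$ controls $p$, and it hands $p$ to $j$. Formulas are built with the Boolean connectives, the modalities $\langle\pi\rangle$ for regular programs $\pi$, and the modalities $\Diamond_i$. The formula $\Diamond_i\phi$ holds if $\phi$ can be made true by changing the values of variables controlled by $i$. We add $\parallel$ and $\rep$ to the programs through their languages, as above.

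\subsection{Decision problems}

Model checking asks whether a given formula holds in a given valuation (or model), and satisfiability asks whether it holds in some. In space bounds, $n$ is the length of the formula and its variables are named $p_1,\dots,p_k$, with $1\leq k\leq n$. Other variables are neither read nor written, so a valuation is a string of $k$ bits. The input is on a read-only tape.

\section{On the earlier methods}

The procedure of~\cite{BHST} decides whether $(U,V)\in\sem{\alpha}$ from the same question for the subprograms of $\alpha$. This is no longer possible, because $\sem{\alpha\parallel\beta}$ is not determined by $\sem{\alpha}$ and $\sem{\beta}$. Nor can $\rep\alpha$ be replaced by polynomially many copies of $\alpha$. Let $\gamma$ increment a $k$-bit counter held in variables other than $p$ and $s$, and consider
\[
\rep(s?;+p)\ \parallel\ \big({-s};({-p};p?;\gamma)^\star\big).
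\]
Each round of the loop needs the $+p$ of a new thread, and every thread must pass its test before $-s$ is executed. So bringing the counter from $0$ to $2^k-1$ requires $2^k-1$ threads that are alive at the same time.

The closest techniques come from the verification of anonymous threads that read and write a shared memory, studied by Hague~\cite{Hague} and by Esparza, Ganty and Majumdar~\cite{EGM}. We borrow from this work the \emph{copycat} idea: a new thread can repeat each step of another one without being noticed. One can then record which control states are occupied, and forget by how many threads. Waldburger~\cite{Wald} treats in this way the question whether all threads can gather in one state, which amounts to a single final join. Muscholl, Seidl and Walukiewicz~\cite{MSW} treat nested thread creation. They prove that reachability is decidable, and that it is in PSPACE for pushdown threads communicating through global variables only. Their model has recursion, which ours lacks, but it has no join. First occurrences of actions play an important part in~\cite{EGM,MSW}, as they will here.

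Two difficulties remain. First, a join waits for the children of one particular parent. Recording occupied states therefore leads to sets of sets of states, with one more level for each nested replication. Second, repeatable actions can count: $\rep(p:=\neg p;\,p:=\neg p)$ preserves the value of $p$, which cannot be seen from the occupied states alone. Lemma~\ref{lem:inflate} below deals with both difficulties and is the main new step.

There is also the issue of negation. As stressed in~\cite[Section~4]{BHST}, one may not negate the outcome of a nondeterministic subroutine. We use the inductive counting of Immerman~\cite{Imm} and Szelepcs\'enyi~\cite{Sze}, which gives subroutines that certify both answers.

\section{A nondeterministic procedure for model checking and satisfiability}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
Let $I$ be a fixed finite set of repeatable instructions. Model checking and satisfiability for \CDL{I} are decidable in nondeterministic space $O(n)$. Both problems are PSPACE-complete.
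\end{theorem}

The space bound will follow from Lemmas~\ref{lem:correct} and~\ref{lem:space}; for satisfiability one begins by guessing the $k$ bits of a valuation. Savitch's theorem~\cite{Sav} then gives deterministic space $O(n^2)$. Hardness is inherited from \DLPA~\cite{HLMT}.

\begin{corollary}\label{cor:dcl}
Model checking and satisfiability for \DCLPC with interleaving, but without replication, are in PSPACE.
\end{corollary}

\begin{proof}
We adapt the translation of~\cite{BHT} so that transfers stay atomic. For each agent $i$ and each variable $p$ of the formula, let a new variable $c_{i,p}$ say that $i$ controls $p$. Translate $\transfer{i}{p}{j}$ by $\{(10,01)\}(c_{i,p},c_{j,p})$ if $i\neq j$, and by $c_{i,p}?$ if $i=j$. Translate $\Diamond_i$ by $\langle\alpha_i\rangle$, where $\alpha_i$ is the sequential composition over all $p$ of $\top?\cup(c_{i,p}?;(+p\cup-p))$. All other operators are kept. On valuations where each $p$ has exactly one controller, every action is simulated by one action, so truth is preserved by induction. For satisfiability, add a conjunct saying that each $p$ has exactly one controller. This is a polynomial reduction to \CDL{\emptyset}.
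\end{proof}

\subsection{Admissible words}

If $R\subseteq R^j$, then $R\subseteq R^{1+t(j-1)}$ for all $t\geq0$. Choose such a $j\geq2$ for each $R\in I$, and fix an even integer $m\geq2$ that is a multiple of all the numbers $j-1$. Then every replicated leaf $a$ satisfies
\begin{equation}\label{eq:rep}
\sem{a}\subseteq\sem{a}^{1+tm}\qquad\text{for all }t\geq0.
\end{equation}
For instructions this is the choice of $m$. The relations of $+p$, $-p$ and $\phi?$ are idempotent. The action $p:=\phi$ maps each two-element set $\{U\setminus\{p\},U\cup\{p\}\}$ into itself, and every map $g$ of a two-element set into itself satisfies $g^3=g$.

An \emph{inflation} of a word $w$ is obtained by replacing each occurrence of a replicated letter $a$ by $a^{1+tm}$, where $t\geq0$ may depend on the occurrence. By~(\ref{eq:rep}), $\sem{w}\subseteq\sem{w'}$ for every inflation $w'$ of $w$. So we may add to $L(\alpha)$ any word that has an inflation in $L(\alpha)$, without changing $\sem{\alpha}$. We will add enough words to obtain a simple regular language.

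A set $X$ of letters \emph{supports} a program $\gamma$ if some word of $L(\gamma)$ has all its letters in $X$. This property is monotone in $X$ and is easy to evaluate. The set $X$ supports a leaf iff it contains it. It supports $\gamma;\delta$ and $\gamma\parallel\delta$ iff it supports both components, and $\gamma\cup\delta$ iff it supports at least one. It always supports $\gamma^\star$ and $\rep\gamma$.

Consider a program $\rep\beta$. A word $w=a_1\cdots a_\ell$ over $\Sigma_\beta$ is \emph{admissible} if the following conditions hold.
\begin{description}
\item[(A1)] If $\gamma;\delta$ is a node of $\beta$ and $a_i\in\Sigma_\delta$, then $\{a_1,\dots,a_{i-1}\}$ supports $\gamma$.
\item[(A2)] If $\gamma;\delta$ is a node of $\beta$ and $a_i\in\Sigma_\gamma$, then $\{a_{i+1},\dots,a_\ell\}$ supports $\delta$.
\item[(A3)] If $\gamma\parallel\delta$ is a node of $\beta$ and $w$ has a letter in $\Sigma_\gamma\cup\Sigma_\delta$, then $\{a_1,\dots,a_\ell\}$ supports both $\gamma$ and $\delta$.
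\item[(A4)] There is a map $c$ from the nodes of $\beta$ to $\mathbb{Z}_m$ that sends each leaf to its number of occurrences in $w$ modulo $m$, and that satisfies, at all nodes of the forms shown,
\begin{gather*}
c(\gamma\cup\delta)=c(\gamma)+c(\delta),\\
c(\gamma;\delta)=c(\gamma)=c(\delta),\qquad c(\gamma\parallel\delta)=c(\gamma)=c(\delta).
\end{gather*}
\end{description}
There is no condition at the nodes $\gamma^\star$ and $\rep\gamma$. Let $K(\beta)$ be the set of admissible words. Define $L^\circ(\alpha)$ by the same clauses as $L(\alpha)$, except that $L^\circ(\rep\beta)=K(\beta)$. Thus only the outermost replications are treated separately.

\subsection{Description of the algorithm}

\paragraph{The automaton}
We first describe a finite automaton $\mathcal{A}_\alpha$, with silent moves, for $L^\circ(\alpha)$. Apart from the treatment of $\rep$, it is the usual token construction for expressions with interleaving.

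A node of $\alpha$ is \emph{outer} if none of its proper ancestors is a replication. Each outer node $\eta$ has two places $\pin_\eta$ and $\pout_\eta$. A state consists of a set of marked places and, for each outer node $\rep\beta$, either nothing or a \emph{record} $(X,Y,\nu)$ with $X,Y\subseteq\Sigma_\beta$ and $\nu:\Sigma_\beta\to\mathbb{Z}_m$. The intention is that $X$ holds the letters already read, $Y$ holds those still to come, and $\nu$ counts occurrences. In the initial state $q_0$ only $\pin_\alpha$ is marked, and in the final state $q_f$ only $\pout_\alpha$ is marked. Neither has a record.

A rule $P\to Q$ applies when the places $P$ are marked. It unmarks them and marks $Q$. The first rule below reads $a$ and the others are silent.
\[
\begin{array}{ll}
\eta=a: & \pin_\eta\to\pout_\eta\\
\eta=\gamma;\delta: & \pin_\eta\to\pin_\gamma,\quad \pout_\gamma\to\pin_\delta,\quad \pout_\delta\to\pout_\eta\\
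\eta=\gamma\cup\delta: & \pin_\eta\to\pin_\gamma,\quad \pin_\eta\to\pin_\delta,\quad \pout_\gamma\to\pout_\eta,\quad \pout_\delta\to\pout_\eta\\
\eta=\gamma^\star: & \pin_\eta\to\pin_\gamma,\quad \pout_\gamma\to\pin_\eta,\quad \pin_\eta\to\pout_\eta\\
\eta=\gamma\parallel\delta: & \pin_\eta\to\{\pin_\gamma,\pin_\delta\},\quad \{\pout_\gamma,\pout_\delta\}\to\pout_\eta
\end{array}
\]
An outer node $\eta=\rep\beta$ has three kinds of moves.
\begin{itemize}
\item If $\pin_\eta$ is marked, silently unmark it and open a record $(\emptyset,Y,0)$, with any $Y$.
\item Read $a\in\Sigma_\beta$ and replace $(X,Y,\nu)$ by $(X\cup\{a\},Y',\nu')$, where $\nu'$ is $\nu$ increased by one at $a$. Here $Y'$ is any set with $Y=Y'\cup\{a\}$. For each node $\gamma;\delta$ of $\beta$ we require that $X$ supports $\gamma$ if $a\in\Sigma_\delta$, and that $Y'$ supports $\delta$ if $a\in\Sigma_\gamma$.
\item If $Y=\emptyset$, (A3) holds for the set of letters $X$, and (A4) holds for the counts $\nu$, silently delete the record and mark $\pout_\eta$.
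\end{itemize}
Outer replications have disjoint sets of leaves, so a state takes $O(|\alpha|)$ bits.

\paragraph{The graph}
Let $\psi=[\alpha]\chi$ and let $U$ be a valuation. Let $W$ be the set of variables written by the leaves of $\alpha$, namely $p$ for $+p$, $-p$ and $p:=\phi$, and the variables $\bar p$ for $R(\bar p)$. For $Z\subseteq W$ put $U_Z=(U\setminus W)\cup Z$.

The graph $G(\psi,U)$ has as vertices the pairs $(q,Z)$, where $q$ is a state of $\mathcal{A}_\alpha$ and $Z\subseteq W$. Every vertex has a loop. There is also an edge from $(q,Z)$ to $(q',Z')$ if a silent move leads from $q$ to $q'$ and $Z=Z'$, or if a move reading some $a$ leads from $q$ to $q'$ and $(U_Z,U_{Z'})\in\sem{a}$. The \emph{source} is $(q_0,U\cap W)$. A vertex $(q,Z)$ is \emph{bad} if $q=q_f$ and $U_Z\notin\sem{\chi}$. We code vertices by strings of $b=O(|\alpha|+|W|)$ bits. Strings that code nothing are regarded as isolated vertices.

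\paragraph{The functions}
The current valuation is kept in one global variable $\val$. The nondeterministic function $\MOD(\psi)$ evaluates $\psi$ at $\val$. The command \textsf{fail} aborts the whole run.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
\textsf{function} $\MOD(\psi)$\\
\>\textsf{if} $\psi=p$ \textsf{then return} ``$p\in\val$'';\\
\>\textsf{if} $\psi=\bot$ \textsf{then return} false;\\
\>\textsf{let} $\psi=[\alpha]\chi$;\quad $\mathit{src}:=(q_0,\val\cap W)$;\quad $N:=1$;\quad $\mathit{ans}:=$ true;\\
\>\textsf{for} $d:=0$ \textsf{to} $2^b-1$ \textsf{do}\\
\>\>$N':=0$;\\
\>\>\textsf{for} every vertex $z$ \textsf{do}\\
\>\>\>$t:=0$;\quad $\mathit{hit}:=$ false;\\
\>\>\>\textsf{for} every vertex $y$, \textsf{either} skip $y$ \textsf{or do}\\
\>\>\>\>guess, one vertex at a time, a walk of $d$ steps from $\mathit{src}$;\\
\>\>\>\>\textsf{fail} if $\EDGE$ denies a step or if the walk does not end in $y$;\\
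\>\>\>\>$t:=t+1$;\\
\>\>\>\>\textsf{if} $\EDGE(y,z)$ \textsf{then} $\mathit{hit}:=$ true;\\
\>\>\>\textsf{if} $t\neq N$ \textsf{then fail};\\
\>\>\>\textsf{if} $\mathit{hit}$ \textsf{then} $N':=N'+1$;\\
\>\>\>\textsf{if} $\mathit{hit}$ and $\BAD(z)$ \textsf{then} $\mathit{ans}:=$ false;\\
\>\>$N:=N'$;\\
\>restore $\val$ on $W$ from $\mathit{src}$;\quad \textsf{return} $\mathit{ans}$
\end{tabbing}

The functions $\EDGE$ and $\BAD$ follow the definition of the graph. To check that $(U_Z,U_{Z'})\in\sem{a}$ for a leaf $a$ of the form $\phi?$ or $p:=\phi$, the function $\EDGE$ writes $Z$ into the positions $W$ of $\val$ and calls $\MOD(\phi)$. The other leaves need no call. In the same way, $\BAD$ writes $Z$ into $\val$ and calls $\MOD(\chi)$.

\subsection{Soundness and completeness}

\begin{lemma}\label{lem:nec}
$L(\rep\beta)\subseteq K(\beta)$.
\end{lemma}

\begin{proof}
Let $w$ be an interleaving of words of $L(\beta)$, and fix a derivation of each of these words from the clauses for $L$. Each use of a node $\eta$ in these derivations produces a scattered subword of $w$ that lies in $L(\eta)$. Every position of $w$ with a letter in $\Sigma_\eta$ belongs to one such use. A use of $\gamma;\delta$ consists of a use of $\gamma$ followed by a use of $\delta$, which gives (A1) and (A2). A use of $\gamma\parallel\delta$ contains a use of each component, which gives (A3). For (A4), let $c(\eta)$ be the number of uses of $\eta$ modulo $m$, including those that produce the empty word.
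\end{proof}

\begin{lemma}\label{lem:inflate}
Every word of $K(\beta)$ has an inflation in $L(\rep\beta)$.
\end{lemma}

\begin{proof}
Let $w=a_1\cdots a_\ell$ be admissible and let $c$ be as in (A4). For $x\in\mathbb{N}^\ell$ put $w^x=a_1^{x_1}\cdots a_\ell^{x_\ell}$. We say that $x$ \emph{visits} the position $i$ if $x_i>0$. We say that $x$ \emph{precedes} $y$ if every position visited by $x$ is smaller than every position visited by $y$. The word $w^{x+y}$ is always an interleaving of $w^x$ and $w^y$, and it is their concatenation when $x$ precedes $y$.

For a node $\eta$ of $\beta$, an \emph{$\eta$-thread} is a vector $x\in\mathbb{N}^\ell$ with $w^x\in L(\eta)$. It visits only positions whose letters are in $\Sigma_\eta$.

\begin{claim}\label{cl:segment}
Let $J$ be an initial or a final segment of $\{1,\dots,\ell\}$, possibly empty. If $\{a_i:i\in J\}$ supports $\eta$, then some $\eta$-thread visits only positions of $J$.
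\end{claim}

We use induction on $\eta$, for all $J$ at once. For a leaf take a unit vector. For $\gamma^\star$ and $\rep\gamma$ take the zero vector. For $\gamma\cup\delta$ take a thread of a supported component, and for $\gamma\parallel\delta$ add threads of the two components.

Let $\eta=\gamma;\delta$ and let $J$ be initial. Take a $\delta$-thread $y$ within $J$. If $y=0$, put $J'=J$. Otherwise put $J'=\{1,\dots,i-1\}\subseteq J$, where $i$ is the first position visited by $y$. The letters at $J'$ support $\gamma$, by hypothesis in the first case and by (A1) in the second. So there is a $\gamma$-thread $x$ within $J'$. It precedes $y$, and $x+y$ is the required thread. If $J$ is final, choose the $\gamma$-thread first and apply (A2) at the last position that it visits. This proves Claim~\ref{cl:segment}.

\medskip

Let $M_\eta$ be the subgroup of $\mathbb{Z}_m^\ell\times\mathbb{Z}_m$ generated by the pairs $(x,1)$, where $x$ is an $\eta$-thread reduced modulo $m$. The last coordinate counts threads. Let $e_\eta\in\mathbb{Z}_m^\ell$ be the indicator vector of $\{i:a_i\in\Sigma_\eta\}$.

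\begin{claim}\label{cl:span}
$(e_\eta,c(\eta))\in M_\eta$ for every node $\eta$ of $\beta$.
\end{claim}

Again we use induction on $\eta$. At a binary node with components $\gamma$ and $\delta$ we have $e_\eta=e_\gamma+e_\delta$, since $\Sigma_\gamma$ and $\Sigma_\delta$ are disjoint.

\smallskip\noindent
\textbf{Case $\eta=a$.} The unit vector at any occurrence of $a$ is an $a$-thread. The sum of the corresponding generators is $(e_a,c(a))$.

\smallskip\noindent
\textbf{Case $\eta=\gamma\cup\delta$.} The group $M_\eta$ contains $M_\gamma$ and $M_\delta$, and $c(\eta)=c(\gamma)+c(\delta)$.

\smallskip\noindent
\textbf{Cases $\eta=\gamma^\star$ and $\eta=\rep\gamma$.} Here $e_\eta=e_\gamma$ and $M_\gamma\subseteq M_\eta$. The zero vector is an $\eta$-thread, so $(0,1)\in M_\eta$ and the last coordinate can be given any value.

\smallskip\noindent
\textbf{Cases $\eta=\gamma;\delta$ and $\eta=\gamma\parallel\delta$.} Write $c_0$ for $c(\eta)=c(\gamma)=c(\delta)$.

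Suppose first that one component has no thread. Its group is then trivial. By the induction hypothesis, $c_0=0$ and $w$ has no letter of that component. By Claim~\ref{cl:segment}, the letters of $w$ do not support that component. By (A1), (A2) or (A3), $w$ has no letter of the other component either. Hence $(e_\eta,c_0)=(0,0)\in M_\eta$.

Suppose now that both components have threads. We choose a $\gamma$-thread $x^\circ$ and a $\delta$-thread $y^\circ$ such that $x+y^\circ$ and $x^\circ+y$ are $\eta$-threads for \emph{all} $\gamma$-threads $x$ and \emph{all} $\delta$-threads $y$. For $\gamma\parallel\delta$ any choice will do. For $\gamma;\delta$, assume that $w$ has a letter in $\Sigma_\delta$, and let $i$ be the first position of such a letter. By (A1) and Claim~\ref{cl:segment}, some $\gamma$-thread $x^\circ$ visits only positions before $i$, and so precedes every $\delta$-thread. If $w$ has no letter in $\Sigma_\delta$, the only $\delta$-thread is $0$ and any $x^\circ$ will do. Symmetrically, (A2) gives a $\delta$-thread $y^\circ$ that is preceded by every $\gamma$-thread.

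By the induction hypothesis there are $\gamma$-threads $x^{(j)}$, $\delta$-threads $y^{(j)}$ and coefficients in $\mathbb{Z}_m$ with
\[
(e_\gamma,c_0)=\sum_j\lambda_j\,(x^{(j)},1),\qquad (e_\delta,c_0)=\sum_j\mu_j\,(y^{(j)},1).
\]
In particular $\sum_j\lambda_j=\sum_j\mu_j=c_0$. Therefore $M_\eta$ contains
\[
\sum_j\lambda_j\,(x^{(j)}+y^\circ,1)+\sum_j\mu_j\,(x^\circ+y^{(j)},1)-c_0\,(x^\circ+y^\circ,1)=(e_\gamma+e_\delta,c_0).
\]
This proves Claim~\ref{cl:span}.

\medskip

Now take $\eta=\beta$, for which $e_\beta=(1,\dots,1)$. Representing the coefficients by nonnegative integers, we obtain a finite list of $\beta$-threads, with repetitions, whose sum $z\in\mathbb{N}^\ell$ has all its entries congruent to $1$ modulo $m$. As $m\geq2$, each entry is of the form $1+tm$ with $t\geq0$. So $w^z$ is an inflation of $w$. It is an interleaving of the words $w^x$ for $x$ in the list, and so it belongs to $L(\rep\beta)$.
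\end{proof}

\begin{proposition}\label{prop:aut}
For every program $\alpha$ of \CDL{I}, the automaton $\mathcal{A}_\alpha$ accepts $L^\circ(\alpha)$, and $\sem{\alpha}=\bigcup_{w\in L^\circ(\alpha)}\sem{w}$.
\end{proposition}

\begin{proof}
Consider the moves of an outer node $\rep\beta$ from the opening of a record to its deletion. The last value of $Y$ is empty and each move has $Y=Y'\cup\{a\}$. By backward induction, $Y$ is always the set of letters that remain to be read. The conditions on the moves are then exactly (A1)--(A4), so the words that can be read are those of $K(\beta)$.

Now let $\eta$ be any outer node. Start with $\pin_\eta$ marked and use only the moves of $\eta$ and of its descendants. By induction on $\eta$, the words after which $\pout_\eta$ can be marked are those of $L^\circ(\eta)$, and when it is marked no other mark and no record remains. Each inductive step is read off the table of rules; for $\parallel$ one uses that the two components have disjoint places and records. This gives the first statement.

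For the second, we claim that for every outer node $\eta$ we have $L(\eta)\subseteq L^\circ(\eta)$, and that every word of $L^\circ(\eta)$ has an inflation in $L(\eta)$. This is trivial for leaves. For replications it is Lemmas~\ref{lem:nec} and~\ref{lem:inflate}. It is clearly preserved by union, concatenation and star. For $\parallel$, let $w$ be an interleaving of $u$ and $v$, and let $u'$ and $v'$ be inflations of $u$ and $v$. Replacing each letter of $w$ by its block in $u'$ or $v'$ gives an inflation of $w$ that is an interleaving of $u'$ and $v'$. The claim for $\eta=\alpha$, together with~(\ref{eq:rep}), gives the two inclusions.
\end{proof}

\begin{lemma}\label{lem:correct}
Suppose that $\MOD(\psi)$ is called with $\val=U$. Every run either fails, or returns the truth value of $\psi$ at $U$ and leaves $\val=U$. At least one run does not fail.
\end{lemma}

\begin{proof}
We use induction on $\psi$. The atomic cases are clear, so let $\psi=[\alpha]\chi$. The leaves of $\alpha$ change no variable outside $W$. By Proposition~\ref{prop:aut}, $\psi$ is therefore true at $U$ iff no bad vertex of $G(\psi,U)$ can be reached from the source.

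By the induction hypothesis, recursive calls leave $\val$ as they found it, so $\val$ always agrees with $U$ outside $W$. It follows that every call of $\EDGE$ or $\BAD$ can return, and that it answers correctly whenever it returns. All loops are bounded.

The rest is the inductive counting argument of~\cite{Imm,Sze}. Let $D_d$ be the set of vertices at distance at most $d$ from the source. Because of the loops at the vertices, these are the ends of the walks of exactly $d$ steps. Suppose that $N=|D_d|$ at the start of round $d$, which is true for $d=0$. For a given $z$, the vertices $y$ counted by $t$ are distinct elements of $D_d$. So the test $t=N$ is passed iff all elements of $D_d$ were counted, and some sequence of guesses achieves this. In that case $\mathit{hit}$ is true iff $z\in D_{d+1}$. Hence the round ends with $N=|D_{d+1}|$. After the last round, $\mathit{ans}$ is false iff some reachable vertex is bad. The last line restores $\val$.
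\end{proof}

The model checker accepts when the call of $\MOD$ on the input formula returns true.

\subsection{Complexity}

\begin{lemma}\label{lem:space}
On a formula of length $n$, the function $\MOD$ can be run in space $O(n)$.
\end{lemma}

\begin{proof}
The \emph{children} of an occurrence of a subformula $\psi=[\alpha]\chi$ are $\chi$ and the formulas $\phi$ in the leaves $\phi?$ and $p:=\phi$ of $\alpha$. Let $s(\psi)\geq1$ be the number of symbols of $\psi$ that lie in none of its children. Then $|\alpha|\leq s(\psi)$ and $|W|\leq s(\psi)$, so $b=O(s(\psi))$. No symbol is counted for two different occurrences, so the numbers $s(\psi)$ add up to at most $n$.

Recursive calls go from a formula to its children. While such a call is pending, $\MOD(\psi)$ and its auxiliary functions keep a constant number of vertices and of $(b+1)$-bit counters, the index of a leaf of $\alpha$, and a constant amount of control information. This is a frame of $O(s(\psi))$ bits. The frames on the stack belong to different occurrences, so the stack has $O(n)$ bits.

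A frame does not need a pointer into the input. One global pointer marks the current occurrence, and on return its parent is found by parsing the input. The valuation $\val$ is also stored only once.

The remaining tasks are to parse the input, to locate the variables of $W$ and to check a move of $\mathcal{A}_\alpha$ or an instruction. Each can be done deterministically in space $O(n)$; for (A4), try all maps $c$ in turn. None of them makes a recursive call, so they share one work area.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\medskip

The PSPACE bound also accommodates the intersection and converse of~\cite{CS}. Admit $\alpha\cap\beta$ and $\alpha^{-1}$ as further \emph{unreplicated actions}, with relations $\sem{\alpha}\cap\sem{\beta}$ and $\sem{\alpha}^{-1}$. Proposition~\ref{prop:aut} is unaffected. Taking for $W$ all $k$ variables, the counting loop decides whether $(U,V)\in\sem{\alpha}$, by testing whether $(q_f,V)$ can be reached from $(q_0,U)$. The function $\EDGE$ calls this test recursively for the new actions. There are $O(n)$ frames of $O(n)$ bits, so nondeterministic space $O(n^2)$ is enough.

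We finish the section with the original logic.

\begin{proposition}\label{prop:plain}
Model checking and satisfiability for \DLPA are decidable in deterministic space $O(nk)$. Neither is decidable in nondeterministic space $o(n)$.
\end{proposition}

\begin{proof}
Without $\parallel$ and $\rep$, every reachable state of $\mathcal{A}_\alpha$ consists of one marked place. Writing $s=s(\psi)$, we may thus code the vertices of $G(\psi,U)$ with $b=O(\log(s+1)+\min(k,s))$ bits. Replace inductive counting by Savitch's deterministic reachability test~\cite{Sav}. It queries one edge at a time and uses $O(b^2)=O(ks)$ bits. Summing as in Lemma~\ref{lem:space} gives $O(nk)$. For satisfiability, try all valuations in turn.

For the lower bound we use the nondeterministic space hierarchy theorem (see~\cite{Imm}): some language is accepted in nondeterministic space $O(\ell)$ on inputs of length $\ell$, but not in nondeterministic space $o(\ell)$. Take a nondeterministic linear bounded automaton for this language. Given an input, use variables $t_{i,g}$ for ``cell $i$ holds $g$'' and $h_{i,q}$ for ``the head is on cell $i$ in state $q$''. Let $\mathsf{step}$ be the union of the programs
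\[
h_{i,q}?;\ t_{i,g}?;\ {-h_{i,q}};\ {-t_{i,g}};\ {+t_{i,g'}};\ {+h_{i+d,q'}}
\]
over all cells $i$ and all transitions $(q,g)\to(q',g',d)$ that keep the head on the tape. Let $\mathsf{init}$ assign all the variables according to the initial configuration. The formula $\langle\mathsf{init};\mathsf{step}^\star\rangle\bigvee_i h_{i,q_{\mathrm{acc}}}$ is valid if the input is accepted, and unsatisfiable otherwise. It has $\Theta(\ell)$ symbols and can be computed in space $O(\log\ell)$. An algorithm for either problem in nondeterministic space $o(n)$ would thus accept the language in nondeterministic space $o(\ell)$.
\end{proof}

\section{Instructions that are not repeatable}

We now show that, for deterministic instructions, the hypothesis of Theorem~\ref{thm:main} cannot be weakened. A pair $(u,v)\in R$ is \emph{single-use} if $(u,v)\notin R^j$ for all $j\geq2$.

\begin{theorem}\label{thm:undec}
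If some $R\in I$ has a single-use pair, then model checking and satisfiability for \CDL{I} are undecidable. Every deterministic instruction that is not repeatable has such a pair.
\end{theorem}

Together with Theorem~\ref{thm:main}, this gives a dichotomy.

\begin{corollary}\label{cor:dich}
Let $I$ be a finite set of deterministic instructions. Model checking and satisfiability for \CDL{I} are PSPACE-complete if every member of $I$ is repeatable, and undecidable otherwise.
\end{corollary}

Representing counters by iterated shuffle is a classical idea, see~\cite{AT}. What we have to show is that one single-use pair provides the required synchronization, however $R$ behaves elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We begin with the second statement. Let $R$ be deterministic and without single-use pair. Each $(u,v)\in R$ lies in some $R^j$ with $j\geq2$, and determinism gives $(v,v)\in R^{j-1}$. If $t\geq 1$ is a common multiple of these numbers $j-1$, then $R\subseteq R^{t+1}$. So $R$ is repeatable.

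Now let $(u,v)$ be a single-use pair of an instruction $R\in I$ of arity $r$. If $(u,u)\in R^j$ with $j\geq1$, then $(u,v)\in R^{j+1}$, which is excluded. In particular $u\neq v$. Hence, for all $j\geq0$,
\begin{equation}\label{eq:once}
(u,u)\in R^j\iff j=0,\qquad (u,v)\in R^j\iff j=1.
\end{equation}

We reduce from the halting problem of two-counter machines started with empty counters, which is undecidable~\cite{Minsky}. Let $O$ consist of the six operations $\inc_i$, $\dec_i$, $\zero_i$ for $i=1,2$. A word over $O$ is \emph{legal} if, starting from empty counters, it never decrements an empty counter and performs $\zero_i$ only when counter $i$ is empty. We may assume that, just before halting, the machine empties its counters and performs $\zero_1\zero_2$. The paths of its control graph from the initial to the halting state spell a regular language $C\subseteq O^*\zero_1\zero_2$. The machine halts iff $C$ contains a legal word.

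The interleavings of copies of $\inc_i\dec_i$ are the words that have as many $\dec_i$ as $\inc_i$ and in which no prefix has more $\dec_i$ than $\inc_i$: match the $j$-th increment with the $j$-th decrement. So a word of $C$ is legal iff it belongs to the language of
\[
E=\big(\rep(\inc_1;\dec_1);\zero_1\big)^\star\ \parallel\ \big(\rep(\inc_2;\dec_2);\zero_2\big)^\star .
\]

Take six disjoint $r$-tuples of variables $\bar p_o$, for $o\in O$, and define the actions
\[
f_o=R(\bar p_o),\qquad g_o=\{(v,u)\}(\bar p_o),\qquad h_o=\{(u,u)\}(\bar p_o).
\]
Let $\rho$ be $E$ with each $o$ replaced by $f_o$. Let $\kappa$ be a regular expression for $C$ with each $o$ replaced by $h_o;g_o$, using $\top?$ and $\bot?$ for the empty word and the empty language. Let $H$ be the sequential composition of the six actions $h_o$, and put
\[
\phi=\langle H;(\kappa\parallel\rho);H\rangle\top .
\]
All replicated leaves are of the form $f_o$, so $\phi$ belongs to \CDL{I}. Let $U_0$ be a valuation that gives every $\bar p_o$ the value $u$.

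If $o_1\cdots o_t\in C$ is legal, then $\kappa\parallel\rho$ can perform $h_{o_1}f_{o_1}g_{o_1}\cdots h_{o_t}f_{o_t}g_{o_t}$, which leads from $U_0$ to $U_0$. So $\phi$ holds at $U_0$.

Conversely, suppose that $\phi$ holds at some valuation. Then some execution of $\kappa\parallel\rho$ begins and ends with all six tuples equal to $u$. The part of it performed by $\kappa$, leaving out tests $\top?$, is $h_{o_1}g_{o_1}\cdots h_{o_t}g_{o_t}$ for some $o_1\cdots o_t\in C$. Fix $o\in O$. The occurrences of $h_o$ and $g_o$ cut the execution into stretches. Each stretch begins with $\bar p_o=u$, and within it only $f_o$ acts on $\bar p_o$. A stretch between an $h_o$ and the next $g_o$ ends with $\bar p_o=v$, so by~(\ref{eq:once}) it contains exactly one $f_o$. Every other stretch ends with $\bar p_o=u$, so it contains no $f_o$.

As this holds for every $o$, the $j$-th pair $h_{o_j}g_{o_j}$ encloses one $f_{o_j}$, and $\rho$ performs no other action. Thus $\rho$ performs $f_{o_1}\cdots f_{o_t}$, the word $o_1\cdots o_t$ is legal, and the machine halts. We conclude that the machine halts iff $\phi$ holds at $U_0$ iff $\phi$ is satisfiable.
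\end{proof}

\begin{corollary}\label{cor:dclundec}
Model checking and satisfiability for \DCLPC with interleaving and replication are undecidable, already with two agents and six variables.
\end{corollary}

\begin{proof}
Take one variable $p_o$ for each $o\in O$. Read $u$ as ``agent $1$ controls $p_o$'' and $v$ as ``agent $2$ controls $p_o$''. The transfers $\transfer{1}{p_o}{2}$, $\transfer{2}{p_o}{1}$ and $\transfer{1}{p_o}{1}$ then behave as $f_o$, $g_o$ and $h_o$ for $R=\{(u,v)\}$, and the reduction above applies.
\end{proof}

\section{Conclusion}

The PSPACE bound for \DLPA survives interleaving and arbitrarily nested replication, and it can be sharpened to nondeterministic linear space, which is optimal. When threads use only repeatable actions, it is enough to remember which actions have occurred, which will still occur, and their numbers of occurrences modulo a constant. For deterministic instructions, repeatability is exactly the border of decidability. The transfers of \DCLPC lie beyond this border, so replication separates two logics that have the same complexity for regular programs.

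Two cases are not settled here. A nondeterministic instruction may be neither repeatable nor have a single-use pair, and we do not classify such instructions. Also, the proof of Theorem~\ref{thm:undec} uses the atomic actions $g_o$ in unreplicated code. The border may lie elsewhere if that code is restricted to the instructions of $I$ as well.

\begin{thebibliography}{99}

\bibitem{AT}
T.~Araki and N.~Tokura.
Flow languages equal recursively enumerable languages.
\emph{Acta Informatica}, 15:209--217, 1981.

\bibitem{BHST}
P.~Balbiani, A.~Herzig, F.~Schwarzentruber, and N.~Troquard.
DL-PA and DCL-PC: model checking and satisfiability problem are indeed in PSPACE.
arXiv:1411.7825, 2014.

\bibitem{BHT}
P.~Balbiani, A.~Herzig, and N.~Troquard.
Dynamic logic of propositional assignments: a well-behaved variant of PDL.
In \emph{LICS}, pages 143--152, 2013.

\bibitem{BoHT}
J.~Boudou, A.~Herzig, and N.~Troquard.
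Resource separation in dynamic logic of propositional assignments.
\emph{Journal of Logical and Algebraic Methods in Programming}, 121:100683, 2021.

\bibitem{CS}
T.~Charrier and F.~Schwarzentruber.
A succinct language for dynamic epistemic logic.
In \emph{AAMAS}, 2017.

\bibitem{EGM}
J.~Esparza, P.~Ganty, and R.~Majumdar.
Parameterized verification of asynchronous shared-memory systems.
In \emph{CAV}, 2013. arXiv:1304.1185.

\bibitem{Hague}
M.~Hague.
Parameterised pushdown systems with non-atomic writes.
In \emph{FSTTCS}, 2011.

\bibitem{HLMT}
A.~Herzig, E.~Lorini, F.~Moisan, and N.~Troquard.
A dynamic logic of normative systems.
In \emph{IJCAI}, pages 228--233, 2011.

\bibitem{HMV}
A.~Herzig, F.~Maris, and J.~Vianey.
Dynamic logic of parallel propositional assignments and its applications to planning.
In \emph{IJCAI}, pages 5576--5582, 2019.

\bibitem{HWW}
W.~van der Hoek, D.~Walther, and M.~Wooldridge.
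Reasoning about the transfer of control.
\emph{Journal of Artificial Intelligence Research}, 37:437--477, 2010.

\bibitem{Imm}
N.~Immerman.
Nondeterministic space is closed under complementation.
\emph{SIAM Journal on Computing}, 17(5):935--938, 1988.

\bibitem{MS}
A.~J. Mayer and L.~J. Stockmeyer.
The complexity of PDL with interleaving.
\emph{Theoretical Computer Science}, 161:109--122, 1996.

\bibitem{Minsky}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{MSW}
A.~Muscholl, H.~Seidl, and I.~Walukiewicz.
Reachability for dynamic parametric processes.
In \emph{VMCAI}, 2017. arXiv:1609.05385.

\bibitem{Sav}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{Shaw}
A.~C. Shaw.
Software descriptions with flow expressions.
\emph{IEEE Transactions on Software Engineering}, 4(3):242--254, 1978.

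\bibitem{Sze}
R.~Szelepcs\'enyi.
The method of forced enumeration for nondeterministic automata.
\emph{Acta Informatica}, 26:279--284, 1988.

\bibitem{Wald}
N.~Waldburger.
Checking presence reachability properties on parameterized shared-memory systems.
arXiv:2306.17476, 2023.

\end{thebibliography}

\end{document}
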